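# Black-Box Counterfactuals With Polynomially Many Queries: Global Optimality Outside a Small Set Under Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional counterfactual explanation (DCE) asks how to move a population cheaply so that a model's outputs follow a target distribution. Existing DCE solvers guarantee stationarity or monotone progress, and finding even one nearest counterfactual is intractable in the worst case. We show that the obstruction is confined to a set of small probability. Let $R$ be a known log-concave distribution on $\mathbb R^d$, and let $h:\mathbb R^d\to[0,1]$ be any Borel function, available only through evaluations. We give an algorithm that makes $\mathrm{poly}(d,1/\delta,\log(1/\eta))$ evaluations and has an exceptional set $E$ with $R(E)\le\delta$. For every $x\notin E$, with probability at least $1/2$, it finds a point at which $\frac12|y-x|^2+h(y)$ is at most $\eta$ above its infimum over all $y\notin E$. Any such algorithm needs $\Omega(1/\delta)$ evaluations. We deduce a fully polynomial query scheme for DCE with quadratic Wasserstein cost and bounded scalar output. It competes with every counterfactual distribution of density at most $M$ relative to $R$, provided the factual distribution obeys the same bound. The polynomial exponents are very large, so these are complexity results and not a practical solver.

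## 1 Background

A counterfactual explanation is a small change to an input that gives a desired prediction. You et al. (2025) posed the same question for populations: a factual distribution should move as little as possible in an optimal transport distance, while the model's output distribution approaches a target.

**Motivation and Challenges** The solver of You et al. converges to stationarity for smooth models. When it returns no explanation, the user cannot tell whether none exists or the search missed one. The later solver of Gu et al. (2026) dispenses with model gradients, but has the same limitation. Related work is discussed in Appendix A.

A global guarantee faces three difficulties. A black box can hide its best points in a set too small to find. The objective can have local minima at every scale. Finally, random perturbations large enough to reveal the model's behavior are about $\sqrt d$ times longer than the change being sought.

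**Main Contribution** We show that, under a log-concave reference distribution, only the first difficulty is real. After a set of probability $\delta$ is discarded, the individual counterfactual problem can be solved globally with $\mathrm{poly}(d,1/\delta,\log(1/\eta))$ queries (Theorem 5.3). The loss must be bounded, but needs no continuity or other structure.

The dependence on accuracy is strong enough to give a fully polynomial scheme for DCE (Theorem 5.5). The scheme either returns a policy that meets the transport budget and misses the output tolerance by at most $\varepsilon$, or certifies that no counterfactual distribution of bounded density is feasible. We use the Wasserstein distance itself on the input side, in place of its sliced approximation.

The proof rests on a geometric observation. Seen from the factual point, many counterfactuals can be nearly tied. Seen from a waypoint on the segment to the best one, the ties disappear, because a rival that looks equally good from there would be strictly better from the start. We prove a version of this for noisy waypoints, with errors independent of dimension. We then locate the waypoint with a random list whose size does not grow from one scale to the next.

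## 2 Preliminaries and Problem Setup

**Reference Distribution** Let $R$ be a log-concave probability measure with a density on $\mathbb R^d$, and let $\gamma_t$ be the density of $N(0,tI)$. Define
$$r_t=R*\gamma_t,\qquad R_{z,t}(dy)=\frac{\gamma_t(z-y)R(dy)}{r_t(z)}.$$
We write $R_z$ when $t$ is fixed, and $m(z)$ for its mean. The density $r_t$ is log-concave.

Algorithms may sample from $R_{z,t}$ and evaluate $r_t$. Neither operation involves the model. Both are explicit for Gaussians and uniform distributions on boxes. In general they are log-concave sampling and integration problems (Lovász and Vempala, 2006; Lee et al., 2021), and we treat them as exact. The *cost* of an algorithm counts model queries, these operations, and real arithmetic.

The Brascamp–Lieb (1976) inequality gives $\mathrm{Cov}(R_z)\preceq tI$. Since $R_{z+u}$ is the exponential tilt of $R_z$ by $u/t$, the map $m$ is 1-Lipschitz and
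$$0\le\log\int e^{\langle u,y-m(z)\rangle/t}R_z(dy)\le\frac{|u|^2}{2t}.$$
Let $\mu$ be a probability measure with mean $\bar\mu$. The Gibbs variational principle, the formula for the tilt, and Cauchy–Schwarz give, respectively,
$$\mathrm{KL}(\mu\|R_z)\ge\frac{|\bar\mu-m(z)|^2}{2t},\tag{1}$$
$$\mathrm{KL}(\mu\|R_{z-u})\le\mathrm{KL}(\mu\|R_z)+\frac{\langle u,\bar\mu-m(z)\rangle}{t}+\frac{|u|^2}{2t},\tag{2}$$
$$R_{z+u}(A)^2\le e^{2|u|^2/t}R_z(A).\tag{3}$$

If $P_1,P_2$ are Gaussian laws with equal covariance and means at Mahalanobis distance $s$, then $\int(dP_1/dP_2)\,dP_1=e^{s^2}$. Hence
$$P_1\{\log(dP_1/dP_2)>s^2+L\}\le e^{-L},\qquad P_2(A)\ge e^{-s^2}P_1(A)^2.\tag{4}$$

**Individual Problem** Given $x$ and query access to a Borel loss $h:\mathbb R^d\to[0,1]$, minimize over $y$
$$C(x,y)=\tfrac12|x-y|^2+h(y).$$
This is a quadratic-distance form of the objective of Wachter et al. (2017). Other weights on the distance are covered by rescaling, which preserves log-concavity.

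**DCE Problem Formulation** Let $b:\mathbb R^d\to[0,1]$ be a Borel model and $\nu$ a finitely supported target on $[0,1]$. Let $P\le MR$ be a factual distribution from which we can sample. A distribution $Q$ is an *$M$-plausible counterfactual* if
$$W_2^2(P,Q)\le U_{\rm in},\qquad W_2^2(b_\sharp Q,\nu)\le U_{\rm out},\qquad Q\le MR,\tag{5}$$
where $U_{\rm in}>0$. Neither $P$ nor $Q$ need be smooth or log-concave. For example, $P$ can be $R$ conditioned on an unfavorable prediction of probability at least $1/M$. A *policy* is a randomized map from factual points to counterfactual points.

## 3 Theoretical Foundations

A *benchmark* is a law $\pi$ of a pair $(x,y)$ with three properties:

- Both marginals are at most $M_0R$.
- The displacement $v=y-x$ satisfies $|v|\le2$.
- It is an optimal coupling of its marginals for quadratic cost.

The algorithm does not know $\pi$. Fix $L>0$ and $\varepsilon_0\ge M_0e^{-L}$. The lemmas of this section are proved in Appendix B.

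**Noisy Waypoints** For $a\in(0,1)$, let $z=x+av+B$, where $B\sim N(0,tI)$ is independent of $(x,y)$. Define
$$\ell_x=\log\frac{\gamma_t(B)}{\gamma_t(z-x)}=\frac{a^2|v|^2/2+a\langle B,v\rangle}{t},$$
$$\ell_y=\log\frac{\gamma_t(B)}{\gamma_t(z-y)}=\frac{(1-a)^2|v|^2/2-(1-a)\langle B,v\rangle}{t}.$$
Let $\omega$ be additional information whose conditional law given $(x,y,z)$ has density $e^\ell$ with respect to a kernel $\kappa(d\omega\mid z)$. Thus $\ell=0$ if $\omega$ is computed from $z$ and fresh randomness. When $\omega$ contains an estimate $c$ of $v$, put
$$\Lambda_x=\ell_x-\log\frac{dR_{z-ac}}{dR_z}(x),\qquad \Lambda_y=\ell_y-\log\frac{dR_{z+(1-a)c}}{dR_z}(y).$$

**Lemma 3.1.** *If $T\ge0$ and $\int T(z,\omega,\cdot)\,dR_{z-ac}\le1$ for all $(z,\omega)$, then*
$$\mathbb E\big[T(z,\omega,x)e^{-\Lambda_x-\ell}\big]\le M_0.$$
*Hence $\log T(z,\omega,x)\le\Lambda_x+\ell+L$ with probability at least $1-\varepsilon_0$. The same statements hold for $y$, with $R_{z+(1-a)c}$ and $\Lambda_y$. Moreover,*
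$$(1-a)\Lambda_x+a\Lambda_y\le\frac{a(1-a)|v-c|^2}{2t}.\tag{6}$$

Taking $c=0$ gives the statements for $R_z$ with $\ell_x$ and $\ell_y$. Taking $T=1$ bounds either $\Lambda$ from below, and (6) then bounds the other from above.

**Gain From Cutting a Corner** For a function $g$, define
$$F_a(g;z)=-\frac{t}{1-a}\log\int e^{-(1-a)g/t}\,dR_z.$$
Let $\Gamma\propto e^{-(1-a)g/t}R_z$ be the associated Gibbs measure, and define the displacement estimate
$$D_a(g;z)=\frac{\bar\Gamma-m(z)}{1-a}.$$

**Lemma 3.2.** *Suppose that $\Gamma$ is well defined and that $g$ and $|y|$ are $\Gamma$-integrable. For $0<a'<a$ and every vector $v$,*
$$F_{a'}\big(g;z-(a-a')v\big)\le F_a(g;z)+\frac{a-a'}2|v|^2-\frac{(a-a')(1-a)}{2(1-a')}\,|D_a(g;z)-v|^2.$$

The second term on the right is the price of starting farther back. The last term is the saving that appears when the Gibbs measure points in a different direction from $v$. Applying the lemma to a transport potential gives a regularity property of benchmarks.

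**Lemma 3.3.** *For $a\le1/4$ there is a measurable function $\bar v$, depending on $(\pi,a,t)$, such that with probability at least $1-2\varepsilon_0$,*
$$|\bar v(z)-v|^2\le15\,tL/a^2.$$

## 4 Optimization for Problem Solving

**Parameters** Fix $\alpha=1/500$, $\beta=1/2-\alpha$ and $K=\alpha^{-4}$. Given $\delta,\eta\in(0,1/2)$, let $\rho_j=2^{1-j}$, and let $n$ be the first index with $\rho_n^2\le\eta$. Set
$$M_0=\frac4\delta,\quad \varepsilon_0=\frac1{1000(n+1)},\quad H=\big\lceil(M_0/\varepsilon_0)^K\big\rceil,\quad L=\frac{\log H}{K},\quad t_j=\frac{\rho_j^2}{KL}.$$
Then $H=\mathrm{poly}(1/\delta,\log(1/\eta))$. Procedures at level $j$ use $t=t_j$.

**Truncated Gibbs Measures** The procedure $\mathrm{Gibbs}(z,c,a,N)$ draws $N$ points from $R_{z+(1-a)c}$. Let $\theta$ be the minimum of $h_c=h+\langle c,\cdot\rangle$ over these points, and put
$$\tilde h=\max\{h,\ \theta-\langle c,\cdot\rangle\}.$$
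The procedure returns a description of the measure
$$\Gamma\ \propto\ e^{-(1-a)\tilde h/t}R_z\ \propto\ w\,R_{z+(1-a)c},\qquad w=e^{-(1-a)(h_c-\theta)_+/t}\in[0,1].$$
This measure can be sampled by rejection. By a union bound over the $N$ points, with probability at least $1-1/H$,
$$R_{z+(1-a)c}(w)\ \ge\ R_{z+(1-a)c}\{h_c\le\theta\}\ \ge\ \frac1{NH}.\tag{7}$$

**Refinement** The procedure $\mathrm{Refine}_j(z,c)$ calls $\mathrm{Gibbs}(z,c,1/2,H^2)$ and estimates $D_{1/2}(\tilde h;z)$ by sample means. Under (7), the acceptance probability is at least $H^{-3}$ and $\operatorname{tr}\mathrm{Cov}(\Gamma)\le tdH^3$. A fixed budget of $\mathrm{poly}(d,H)$ proposals therefore gives error at most $4\sqrt t$ with probability at least $1-\varepsilon_0$. If the budget runs out, the procedure returns $c$.

The procedure $\mathrm{Forward}_j(z)$ sets $z_j=z$ and draws $z_{i-1}\sim N(z_i,3t_iI)$ for $i=j,\dots,1$. Starting from $c_0=0$, it computes $c_{i+1}=\mathrm{Refine}_i(z_i,c_i)$ and returns $c_{j+1}$. We let $\mathrm{Forward}_{-1}$ return $0$. Forward never sees the factual point, and the analysis depends on this.

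**Steering** An independent sample from $\Gamma$ is far from $x$ in high dimension. The next lemma couples the sample to $x$. It is an algorithmic form of the Prékopa–Leindler inequality, proved in Appendix C.

**Lemma 4.1.** *Let $|u_1|,|u_2|\le4$, and let $w:\mathbb R^d\to(0,1]$ satisfy $R_{z+u_2}(w)\ge p$. Put $\mu_1=R_{z+u_1}$, $\mu_2\propto wR_{z+u_2}$ and $f_i=d\mu_i/dR_z$. There is a procedure of cost $\mathrm{poly}(d,1/p,H,\log(2+1/t))$ that maps $X\sim\mu_1$ to a point $Y$ with*
$$\mathbb E\min\{\Theta,H\}\le4,\qquad \Theta=\frac{\exp\big(\alpha(1-\alpha)|X-Y|^2/(2t)\big)}{f_1(X)^{1-\alpha}f_2(Y)^\alpha}.$$
*The procedure aborts if it exceeds its budget, in which case $\Theta=\infty$.*

The procedure $\mathrm{Candidate}_j(x,z',c)$ calls $\mathrm{Gibbs}(z',c,\alpha,H^8)$. It then applies Lemma 4.1 to the input $x$, with center $z'$, $u_1=-\alpha c$, $u_2=(1-\alpha)c$ and $p=H^{-9}$. It returns $x$ if $|c|>4$ or if steering aborts.

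**Locating the Waypoint** A waypoint $z$ with estimate $c$ implies a starting point near $z-c/2$. We measure its agreement with $x$ by
$$\varpi_j(x;z,c)=r_{t_j}(z)\,\frac{\gamma_{t_j}(z-c/2-x)}{r_{t_j}(z-c/2)}.$$

> **Algorithm 1.** Input: $x$. Start with the list $\mathcal L_0=(0)$ and the single candidate $x$. For $j=0,\dots,n$:
>
> 1. For each $u\in\mathcal L_j$, repeat the following $H^2$ times. Draw $z'\sim N(x+\alpha u,t_jI)$ and $z''\sim N(z'+\beta u,3t_jI)$. Record $\mathrm{Candidate}_j(x,z',\mathrm{Forward}_{j-1}(z''))$.
> 2. If $j<n$, draw $H^5$ points $z$ from the density
> $$q(z)=|\mathcal L_j|^{-1}\textstyle\sum_{u\in\mathcal L_j}\gamma_{t_j}(z-x-u/2).$$
> For each, compute $c=\mathrm{Forward}_j(z)$ and put it in $\mathcal L_{j+1}$ with probability $\min\{1,\varpi_j(x;z,c)/(H^3q(z))\}$. Stop if this list is empty or has more than $H^3$ entries.
>
> Return the candidate $Y$ with the smallest $C(x,Y)$.

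Every execution costs $\mathrm{poly}(d,1/\delta,\log(1/\eta))$ and satisfies $C(x,Y)\le h(x)\le1$.

## 5 Convergence Rate Analysis

Consider an *ideal experiment* that has access to the true waypoints. Draw $(x,y)$ from a benchmark, then $z_n\sim N(x+v/2,t_nI)$, and then $z_{j-1}\sim N(z_j,3t_jI)$ for $j=n,\dots,0$. Define
$$c_0=0,\qquad c_{j+1}=\mathrm{Refine}_j(z_j,c_j),\qquad Y_j=\mathrm{Candidate}_j(x,z_j-\beta v,c_j).$$
Each level either halves the bound on the error in $c_j$ or produces a point at least as good as the benchmark's.

**Lemma 5.1.** *For each $j\le n$, outside an event of probability at most $20\varepsilon_0$, the condition $|c_j-v|\le\rho_j$ implies:*

1. *$C(x,Y_j)\le C(x,y)+\rho_j^2/100$.*
2. *If $|c_{j+1}-v|>\rho_{j+1}$, then $C(x,Y_j)\le C(x,y)$.*
3. *If $|c_{j+1}-v|\le\rho_{j+1}$, then $\varpi_j(x;z_j,c_{j+1})\ge\gamma_{t_j}(z_j-x-v/2)/H$.*

Algorithm 1 reproduces the success of this experiment without knowing $v$.

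**Proposition 5.2.** *For every benchmark, a set of pairs $(x,y)$ of $\pi$-measure at least $1/2$ has the following property. With probability at least $1/2$, Algorithm 1 on input $x$ returns $Y$ with $C(x,Y)\le C(x,y)+\eta/2$.*

Both statements are proved in Appendix D. Applying them to the benchmark that is worst for the algorithm gives the main result.

**Theorem 5.3.** *Let $R$ be log-concave, with the access described in Section 2. Let $h:\mathbb R^d\to[0,1]$ be Borel, and let $\delta,\eta\in(0,1/2)$. There is a Borel set $E$ with $R(E)\le\delta$ such that, for every $x\notin E$, Algorithm 1 returns with probability at least $1/2$ a point $Y$ satisfying*
$$\tfrac12|Y-x|^2+h(Y)\ \le\ \inf_{y\notin E}\Big\{\tfrac12|y-x|^2+h(y)\Big\}+\eta.$$
*Its cost is $\mathrm{poly}(d,1/\delta,\log(1/\eta))$, for a universal polynomial.*

The set $E$ depends on $(R,h,\delta,\eta)$ but not on $x$. Taking the best of $k$ runs reduces the failure probability to $2^{-k}$.

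As an example, let $A$ be a classifier's favorable region. Take $h=1_{A^c}$ and rescale lengths by $r$. If $x\notin E$ and $\operatorname{dist}(x,A\setminus E)\le r$, a successful run returns a point $Y\in A$ with
$$|Y-x|^2\le\operatorname{dist}(x,A\setminus E)^2+2\eta r^2.$$

**Proposition 5.4.** *The guarantee of Theorem 5.3 requires $\Omega(1/\delta)$ queries as $\delta\to0$, even when $R$ is uniform on $[0,1]$ and $\eta=1/4$.*

Appendix E proves these two statements, and Appendix F proves the distributional consequence.

**Theorem 5.5.** *Consider the DCE problem of Section 2, with $R$ log-concave and $P\le MR$, and let $\varepsilon,\delta'\in(0,1/2)$. There is an algorithm that returns a policy or $\varnothing$. With probability at least $1-\delta'$, both of the following hold:*

1. *If it returns $\varnothing$, then (5) has no solution.*
2. *If it returns a policy, then for $X\sim P$ the policy's output $Y$ satisfies*
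$$\mathbb E|Y-X|^2\le U_{\rm in},\qquad W_2^2\big(\mathrm{Law}(b(Y)),\nu\big)\le U_{\rm out}+\varepsilon.$$

*The algorithm, and each use of its policy, needs $\mathrm{poly}(d,M,1/\varepsilon,\log(1/\delta'))$ model queries, samples from $P$, and operations on $R$.*

The bound $Q\le MR$ restricts the competitors and is not asserted for the returned distribution. Since $SW_2^2\le W_2^2/d$, the policy also meets a sliced proximity budget of $U_{\rm in}/d$. We do not claim optimality for the sliced objective.

## 6 Conclusions

Under a log-concave reference, any bounded black-box loss admits globally near-optimal counterfactuals in polynomially many queries, outside a set of prescribed probability. For distributions of bounded density that set is negligible. A DCE solver can therefore return $\varnothing$ with a certificate that no plausible explanation was missed.

# Supplementary Materials

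## A Related Work

Earlier global guarantees for counterfactuals use structure in the model. Blanc et al. (2022) treat monotone Boolean functions, and Khouna et al. (2026) treat tree ensembles. Artelt et al. (2026) survey and extend worst-case hardness results. At the distributional level, You et al. (2025) bound the gradient norm, Gu et al. (2026) show that a selection step does not increase the objective, and Monteiro and Loubes (2026) study constrained Wasserstein projections. To our knowledge, no earlier work gives a polynomial-query global guarantee for arbitrary models.

The closest results concern computational concentration of measure. Etesami et al. (2020) move a sample from a product distribution into a black-box set. Beigi et al. (2025) move a standard Gaussian sample into a set of measure $p$ with expected squared distance $O(\log(1/p))$ and $\mathrm{poly}(d/p)$ queries. More generally, they attain the Knothe–Rosenblatt cost from product sources. These distances can be far larger than necessary for a particular set. Theorem 5.3 competes with the best move for the given input and set, outside $E$, at a cost polylogarithmic in the inverse accuracy.

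Several ingredients come from elsewhere.

- Gibbs means were used to approximate proximal points by Osher et al. (2023).
- Regularity at interior points of transport geodesics is classical (Villani, 2009, Chapter 8). Lemmas 3.2 and 3.3 are versions of that phenomenon for noisy points.
- Lemma 4.1 adapts the stochastic proofs of Prékopa–Leindler by Borell (2000) and Lehec (2013). It uses stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and a discretization argument like that of Benton et al. (2024).
- The list update is related to Aldous and Vazirani (1994) and Cappé et al. (2004).

## B Proofs of Lemmas 3.1–3.3: Noisy Waypoints

*Proof of Lemma 3.1.* Multiplying by $e^{-\ell_x-\ell}$ replaces the conditional law of $(z,\omega)$ by at most $\gamma_t(z-x)\,dz\,\kappa(d\omega\mid z)$. The first marginal of $\pi$ is at most $M_0R$, so
$$\mathbb E[Te^{-\Lambda_x-\ell}]\le M_0\int r_t(z)\,dz\int\kappa(d\omega\mid z)\int T\,dR_{z-ac}\le M_0.$$
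The argument for $y$ is the same, and Markov's inequality gives the probability bounds.

For (6), put $e=v-c$. Then
$$\Lambda_x=\log\frac{\gamma_t(B)\,r_t(z-ac)}{\gamma_t(B+ae)\,r_t(z)},\qquad \Lambda_y=\log\frac{\gamma_t(B)\,r_t(z+(1-a)c)}{\gamma_t(B-(1-a)e)\,r_t(z)}.$$
In $(1-a)\Lambda_x+a\Lambda_y$, the Gaussian factors contribute exactly $a(1-a)|e|^2/(2t)$. The factors involving $r_t$ contribute at most zero, by log-concavity. ∎

*Proof of Lemma 3.2.* Write $\lambda=1-a$, $s=a-a'$, $\lambda'=\lambda+s$, $D=D_a(g;z)$ and $I=\mathrm{KL}(\Gamma\|R_z)$. Then $F_a(g;z)=tI/\lambda+\Gamma(g)$. The Gibbs variational principle and (2) give
$$F_{a'}(g;z-sv)\le\Gamma(g)+\frac{tI+s\lambda\langle v,D\rangle+s^2|v|^2/2}{\lambda'}.$$
By (1), $tI\ge\lambda^2|D|^2/2$. Therefore
$$F_{a'}(g;z-sv)-F_a(g;z)\le\frac s{\lambda'}\Big(-\frac\lambda2|D|^2+\lambda\langle v,D\rangle+\frac s2|v|^2\Big)=\frac s2|v|^2-\frac{s\lambda}{2\lambda'}|D-v|^2.\qquad∎$$

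*Proof of Lemma 3.3.* Kantorovich duality (Villani, 2009, Theorem 5.10) gives measurable $\varphi,\psi:\mathbb R^d\to[-\infty,\infty)$ with $\varphi(x)+\psi(y)\le|x-y|^2/2$ everywhere and equality $\pi$-almost surely. Each potential is bounded above by $|\cdot-x_0|^2/2$ plus a constant, for some $x_0$. This ensures the integrability needed below.

Set $\bar v(z)=D_a(-\psi;z)$, $a'=a/2$ and $z'=x+a'v+B$. Apply Lemma 3.1 with $c=0$ to the Gibbs densities at $z$ and at $z'$. With probability at least $1-2\varepsilon_0$,
$$F_a(-\psi;z)\le-\psi(y)+\tfrac{1-a}2|v|^2-\langle B,v\rangle+\tfrac{tL}{1-a},$$
$$F_{1-a'}(-\varphi;z')\le-\varphi(x)+\tfrac{a'}2|v|^2+\langle B,v\rangle+\tfrac{tL}{a'}.$$

The density of $R_{z'}$ is $1/t$-strongly log-concave. The Prékopa–Leindler inequality therefore gives
$$R_{z'}(e^{a'\varphi/t})^{1-a'}\,R_{z'}(e^{(1-a')\psi/t})^{a'}\le1,$$
which says that $F_{1-a'}(-\varphi;z')+F_{a'}(-\psi;z')\ge0$. Bound the second term by Lemma 3.2, and insert the two estimates above. Since $\varphi(x)+\psi(y)=|v|^2/2$, we obtain
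$$\frac{a'(1-a)}{2(1-a')}\,|\bar v(z)-v|^2\le tL\Big(\frac1{1-a}+\frac2a\Big).$$
For $a\le1/4$, the coefficient on the left is at least $a/5$, and the right side is at most $3tL/a$. ∎

## C Proof of Lemma 4.1: Steering

Rescale lengths by $\sqrt t$, so that the noise variance is $1$, and put $\mu_0=R_z$. For $i=1,2$,
$$\operatorname{tr}\mathrm{Cov}(\mu_i)\le d/p,\qquad \mathbb E_{\mu_i}|X-m(z)|^2\le V:=(d+16/t)/p,$$
where $t$ in $V$ is the original variance. Define the tilts
$$\mu_i^{s,W}(dx)\propto e^{\langle W,x\rangle-s|x|^2/2}\mu_i(dx).$$
Tilts of $\mu_1$ can be sampled directly. Tilts of $\mu_2$ are sampled by rejection with weight $w$.

Let $\zeta=1/(15H)$. Use the grid $1+s_k=(1+\chi)^k$, with steps $\tau_k=s_{k+1}-s_k$ and a parameter $\chi\le1$ chosen below. Stop at the first $S=s_{k_*}\ge300\,dV/\zeta^2$.

**Procedure.** Given $X$, generate $W_k^1=s_kX+\mathcal B_{s_k}$, where $\mathcal B$ is an independent Brownian motion. Set $W_0^2=0$. At step $k$, let $\hat m_k^i$ be the average of $\lceil1/\chi\rceil$ fresh samples from $\mu_i^{s_k,W_k^i}$, and set
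$$\xi_k=W_{k+1}^1-W_k^1-\tau_k\hat m_k^1,\qquad W_{k+1}^2=W_k^2+\tau_k\hat m_k^2+\xi_k.$$
Write $W^i=W^i_{k_*}$, and return $Y\sim\mu_2^{S,W^2}$. We also write $X^1=X$ and $X^2=Y$.

**Gaussian approximation.** Consider two laws for chain $i$, including its auxiliary samples.

- Under $\mathsf P_i$, we have $X^i\sim\mu_i$ and $W_k^i=s_kX^i+\mathcal B_{s_k}$.
- Under $\mathsf G_i$, the increments are $\tau_k\hat m_k^i+\xi_k$ with fresh $\xi_k\sim N(0,\tau_kI)$. The point $X^i$ is drawn last, from $\mu_i^{S,W^i}$.

Under $\mathsf P_i$, the tilt is the posterior law of $X^i$. Its mean is a martingale and is the drift of the observation process. Let $e_k$ be the expected trace of the posterior covariance at $s_k$. Then $e_k\le\min\{d/p,d/s_k\}$, so $\tau_ke_k\le2\chi d/p$. Girsanov's theorem and data processing on each step give
$$\mathrm{KL}(\mathsf P_i\|\mathsf G_i)\le\frac12\sum_k\tau_k(e_k-e_{k+1}+\chi e_k)\le\frac{\chi d}{p}\big(1+4\log(1+S)\big).$$
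The last step uses summation by parts, $\tau_k-\tau_{k-1}\le\chi\tau_k$, and $\chi k_*\le2\log(1+S)$.

Choose $\chi$ so that this bound is at most $\zeta^2$. Then $\mathrm{TV}(\mathsf P_i,\mathsf G_i)\le\zeta$, and $1/\chi$ and $k_*$ are polynomial in the stated parameters.

Let $\mathsf G$ be the joint law in which both chains use the same Gaussian variables $\xi_k$. In the actual procedure, chain 1 has law $\mathsf P_1$, and chain 2 is generated from it by the same kernel as under $\mathsf G$. Thus the actual law is within $\zeta$ of $\mathsf G$ in total variation.

**Budget.** Let $p_k$ be the acceptance probability at step $k$. Under $\mathsf P_2$, the observations have density $p_k/p_0$ relative to observations of $R_{z+u_2}$. Hence $\mathbb E[1/p_k]\le1/p$. Abort after $(k_*+1)\lceil1/\chi\rceil/(p\zeta)$ proposals. Under $\mathsf G$, this happens with probability at most $2\zeta$.

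**Exponential moment.** Put
$$W^0=(1-\alpha)W^1+\alpha W^2,\qquad \hat m_k^0=(1-\alpha)\hat m_k^1+\alpha\hat m_k^2.$$
For $i=0,1,2$, define
$$Z_i(W)=\int e^{\langle W,x\rangle-S|x|^2/2}\mu_i(dx),\qquad \log\mathcal E_i=\sum_k\Big(\langle\hat m_k^i,\xi_k\rangle+\frac{\tau_k}2|\hat m_k^i|^2\Big).$$
Reweighting $\mathsf G$ by $1/\mathcal E_0$ gives $W^0$ the law $N(0,SI)$. Hence $\mathbb E_{\mathsf G}[Z_0(W^0)/\mathcal E_0]=1$.

For $i=1,2$, let $U_i=Z_i(W^i)/(Z_0(W^i)f_i(X^i))$. Given the chains, $U_1$ and $U_2$ are independent with means at most one. By Jensen's inequality,
$$\Xi=\frac{Z_0(W^0)}{\mathcal E_0}\,U_1^{1-\alpha}U_2^\alpha\quad\text{satisfies}\quad\mathbb E_{\mathsf G}\,\Xi\le1.$$

Let $\Delta=|W^1-W^2|$. Since $W^1-W^2=\sum_k\tau_k(\hat m_k^1-\hat m_k^2)$, Cauchy–Schwarz gives
$$\log\frac{\mathcal E_1^{1-\alpha}\mathcal E_2^\alpha}{\mathcal E_0}=\frac{\alpha(1-\alpha)}2\sum_k\tau_k|\hat m_k^1-\hat m_k^2|^2\ge\frac{\alpha(1-\alpha)\Delta^2}{2S}.$$
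Brascamp–Lieb gives $\nabla^2\log Z_0\preceq I/(1+S)$, so
$$\log\frac{Z_0(W^1)^{1-\alpha}Z_0(W^2)^\alpha}{Z_0(W^0)}\le\frac{\alpha(1-\alpha)\Delta^2}{2(1+S)}.$$
We have $d\mathsf P_i/d\mathsf G_i=Z_i(W^i)/\mathcal E_i$. Thus $Z_i(W^i)\ge\mathcal E_i/2$ for both $i$, except with $\mathsf G$-probability $4\zeta$. On this event,
$$\frac{\exp\big(\alpha(1-\alpha)\Delta^2/(2S(1+S))\big)}{f_1(X)^{1-\alpha}f_2(Y)^\alpha}\le2\,\Xi.$$

By Markov's inequality under $\mathsf P_i$, except with $\mathsf G$-probability $8\zeta$, both chains satisfy
$$|X^i-W^i/S|^2\le\frac d{S\zeta},\qquad |X^i-m(z)|^2\le\frac V\zeta.$$
In that case
$$\frac{\Delta^2}{S(1+S)}\ge|X-Y|^2-\frac8\zeta\sqrt{\frac{dV}S}-\frac{4V}{\zeta S}\ge|X-Y|^2-1,$$
and so $\Theta\le3\,\Xi$. The three exceptional probabilities and the distance from the actual law to $\mathsf G$ sum to $15\zeta$. Therefore $\mathbb E\min\{\Theta,H\}\le3+15\zeta H=4$. ∎

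## D Proofs of Lemma 5.1 and Proposition 5.2: Convergence Rate

*Proof of Lemma 5.1.* Write $t=t_j$, $\rho=\rho_j$, $c=c_j$, and
$$z=z_j=x+v/2+B,\qquad z'=z-\beta v=x+\alpha v+B.$$
Recall that $\rho^2/t=KL=\log H$. Let $(\theta,\tilde h)$ come from the Gibbs call in Refine, and $(\theta',\tilde h')$ from the call in Candidate.

We apply the probability bounds without conditioning, and use their conclusions on the event $|c-v|\le\rho$. Each application discards probability at most $\varepsilon_0$, or $2\varepsilon_0$ for Lemma 3.3. The total is below $20\varepsilon_0$.

*Step 1: Truncation does not affect $y$.* Both $c$ and $\theta$ are computed from $z$ and fresh randomness, so Lemma 3.1 applies at $a=1/2$ with $\ell=0$. It gives $\Lambda_x\ge-L$, and (6) then gives $\Lambda_y\le KL/4+L$.

Let $A$ be the set of points $u$ with $R_{z+c/2}\{h_c\le h_c(u)\}\le1/H$. Then $R_{z+c/2}(A)\le1/H$. Since $\Lambda_y+L<\log H$, Lemma 3.1 with $T=H1_A$ shows that $y\notin A$.

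Consequently, except with probability $e^{-H}$, one of the $H^2$ samples has $h_c$-value at most $h_c(y)$. Hence $\tilde h(y)=h(y)$. Applying Lemma 3.1 to the Gibbs density relative to $R_z$ gives
$$F_{1/2}(\tilde h;z)\le h(y)+\tfrac14|v|^2-\langle B,v\rangle+2tL.\tag{8}$$

*Step 2: An inaccurate estimate lowers the free energy at $z'$.* Assume (7) for both Gibbs calls, and assume that Refine attains its stated accuracy. The centers of the two proposal distributions differ by
$$(z+c/2)-\big(z'+(1-\alpha)c\big)=\beta(v-c).$$
By (3) and (7), $R_{z'+(1-\alpha)c}\{h_c\le\theta\}\ge H^{-7}$. Candidate draws $H^8$ points, so $\theta'\le\theta$ except with probability $e^{-H}$. Thus $h\le\tilde h'\le\tilde h$.

Put $e=|D_{1/2}(\tilde h;z)-v|$ and $F'=F_\alpha(\tilde h';z')$. Monotonicity of $F_\alpha$, Lemma 3.2 and (8) give
$$F'\le h(y)+\tfrac{1-\alpha}2|v|^2-\langle B,v\rangle+2tL-\frac{e^2}{12}.\tag{9}$$

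*Step 3: The estimate $c$ reveals little beyond $z'$.* We now use Lemma 3.1 at the waypoint $z'$, with $a=\alpha$ and $\omega=(z_{j-1},c,\theta')$. Given $(x,y,z')$, the point $z_{j-1}$ has law $N(z'+\beta v,3tI)$. Define $\kappa$ by replacing $v$ here with $\bar v(z')$ from Lemma 3.3, and generating $c$ and $\theta'$ as before.

The squared Mahalanobis distance between these Gaussians is
$$\frac{\beta^2|v-\bar v(z')|^2}{3t}\le\frac{5L}{4\alpha^2}.$$
By (4), $\ell+L\le L':=2L/\alpha^2$. Lemma 3.1 gives $\Lambda_y\ge-L'$, and (6) gives
$$\Lambda_x\le\frac{\alpha\rho^2}{2t}+L'.\tag{10}$$

*Step 4: Steering realizes the gain.* Let $T(z',\omega,x)$ be the expectation of $\frac14\min\{\Theta,H\}$ over the steering randomness. Set it to zero when $|c|>4$ or the acceptance probability is below $H^{-9}$. By Lemma 4.1, $T$ satisfies the hypothesis of Lemma 3.1. Markov's inequality gives
$$\min\{\Theta,H\}\le4e^{\Lambda_x+\ell+L}\le4e^{\Lambda_x+L'}.$$
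The right side is less than $H$ by (10). So steering does not abort, and $\log\Theta\le\Lambda_x+L'+2$.

Substitute
$$\log f_1(x)=\ell_x-\Lambda_x,\qquad \log f_2(Y_j)=(1-\alpha)\big(F'-\tilde h'(Y_j)\big)/t,$$
and multiply by $t/(\alpha(1-\alpha))$. Since $h\le\tilde h'$,
$$C(x,Y_j)\le\frac{t\ell_x}\alpha+F'+\frac{t\Lambda_x}{1-\alpha}+\frac{t(L'+2)}{\alpha(1-\alpha)}.$$
Here $t\ell_x/\alpha=\alpha|v|^2/2+\langle B,v\rangle$, and the noise term cancels the one in (9). Using (10), $tL=\alpha^4\rho^2$, $tL'=2\alpha^2\rho^2$ and $L\ge2$, we obtain
$$C(x,Y_j)\le C(x,y)-\frac{e^2}{12}+3\alpha\rho^2.$$

This proves part 1. If $|c_{j+1}-v|>\rho/2$, then $e>\rho/2-4\sqrt t\ge\rho/3$. Since $3\alpha<1/108$, part 2 follows.

*Step 5: An accurate estimate has large weight.* Apply Lemma 3.1 at $z$ once more, with $a=1/2$, $\ell=0$ and the estimate $c_{j+1}$. Under the hypothesis of part 3, the bound $\Lambda_y\ge-L$ and (6) give $\Lambda_x\le KL/16+L\le\log H$. Finally, $\varpi_j(x;z,c_{j+1})=\gamma_t(B)e^{-\Lambda_x}$. ∎

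*Proof of Proposition 5.2.* Define the total weight
$$\mathcal Z_j(x)=\int\mathbb E\,\varpi_j\big(x;z,\mathrm{Forward}_j(z)\big)\,dz.$$
Forward does not depend on $x$, so
$$\int\mathcal Z_j\,dR=\int r_{t_j}(z)\,dz=1.$$

Call a pair $(x,y)$ *regular* if two conditions hold:

- $\mathcal Z_j(x)\le e^L$ for every $j<n$.
- Given the pair, the union of the exceptional events in Lemma 5.1 has probability at most $1/8$.

By Markov's inequality, irregular pairs have $\pi$-measure at most $161(n+1)\varepsilon_0<1/2$. Fix a regular pair and condition on it.

Say that level $j$ of the ideal experiment *wins* if $C(x,Y_j)\le C(x,y)+\eta/2$. Since $|c_0-v|\le\rho_0$, Lemma 5.1 shows that some level wins with probability at least $7/8$. Let $J$ be the first level whose winning probability is at least $1/(8(n+1))$.

With probability at least $3/4$, no exceptional event occurs and no level before $J$ wins. Hence, for each $j<J$, with probability at least $3/4$,
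$$|c_{j+1}-v|\le\rho_{j+1},\qquad \varpi_j(x;z_j,c_{j+1})\ge g_j(z_j)/H,\tag{11}$$
where $g_j(z)=\gamma_{t_j}(z-x-v/2)$. Given $z_j$, the vector $c_{j+1}$ has the law of $\mathrm{Forward}_j(z_j)$.

*The list stays accurate and short.* Suppose $j<J$, $|\mathcal L_j|\le H^3$, and some $u\in\mathcal L_j$ satisfies $|u-v|\le\rho_j$. The last two conditions hold for $j=0$.

By (4), $q(z)\ge g_j(z)/H^4$ with probability at least $3/4$ under $g_j$. Together with (11), this shows that, with probability at least $1/2$ under $g_j$, the estimate is accurate and
$$\min\{q,\ \varpi_j/H^3\}\ge g_j/H^4.$$
Each draw in step 2 of Algorithm 1 is therefore both accurate and retained with probability at least $1/(2H^4)$. Among $H^5$ draws, one succeeds except with probability $e^{-H/2}\le\varepsilon_0$.

The expected number of retained draws is at most $H^2\mathcal Z_j(x)\le H^2e^L$. So the list exceeds $H^3$ entries with probability at most $\varepsilon_0$. By induction, with probability at least $1-2n\varepsilon_0$, the algorithm reaches level $J$ with some $u\in\mathcal L_J$ satisfying $|u-v|\le\rho_J$.

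*A candidate wins.* For this $u$, compare the pair $(z',z'')$ in step 1 with the ideal pair $(z_J-\beta v,z_{J-1})$. They are Gaussian with the same covariance, and their squared Mahalanobis distance is at most
$$(\alpha^2+\beta^2/3)\rho_J^2/t_J\le\log H.$$
The subsequent computations are identical. By (4), each repetition wins with probability at least $\varepsilon_0^2/H$. One of the $H^2$ repetitions wins except with probability $\varepsilon_0$. The total failure probability is at most $(2n+1)\varepsilon_0<1/2$. ∎

## E Proofs of Theorem 5.3 and Proposition 5.4: Global Optimality

*Proof of Theorem 5.3.* Let $\mathsf a(x)\in[0,1]$ be the smallest median of $C(x,Y)$ under Algorithm 1. Define the advantage of $y$ over the algorithm by
$$G(x,y)=\mathsf a(x)-\eta-C(x,y).$$
Maximize $\int G\,d\sigma$ over nonnegative measures $\sigma$ whose marginals are both at most $R$.

A maximizer exists. The feasible set is weakly compact, and the quadratic term is upper semicontinuous. The terms involving $\mathsf a$ and $h$ are continuous, because approximating these functions in $L^1(R)$ by bounded continuous functions approximates the integrals uniformly over feasible $\sigma$.

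For a maximizer, $G\ge0$ almost everywhere, since otherwise we could delete mass. In particular, $|x-y|^2\le2$. It is also an optimal coupling of its marginals, because only the quadratic term depends on the coupling.

Suppose that its mass $|\sigma|$ exceeds $\delta/4$. Then $\sigma/|\sigma|$ is a benchmark with $M_0=4/\delta$. Proposition 5.2 gives $\mathsf a(x)\le C(x,y)+\eta/2$ on a set of positive $\sigma$-measure, contradicting $G\ge0$. Hence $|\sigma|\le\delta/4$.

Let $D$ be the set where either marginal of $\sigma$ has density greater than $1/2$ relative to $R$. Then $R(D)\le4|\sigma|\le\delta$. Form $E$ by adding two Borel $R$-null sets to $D$. The first is the complement of the interior of the support of $R$. The second contains every point that fails to be a Lebesgue point of $\mathsf a$, $h$ or $1_D$.

Suppose that $G(x_0,y_0)>0$ for some $x_0,y_0\notin E$. By the Lebesgue point property, there is a set of small vectors $u$, of positive Lebesgue measure, with
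$$x_0+u\notin D,\qquad y_0+u\notin D,\qquad G(x_0+u,y_0+u)>0.$$
The density of $R$ is bounded below near $x_0$ and $y_0$. We can therefore add to $\sigma$ a small multiple of Lebesgue measure on these pairs without violating the marginal bounds. This increases the objective, a contradiction.

Thus $\mathsf a(x)\le C(x,y)+\eta$ for all $x,y\notin E$, which is the claim. ∎

*Proof of Proposition 5.4.* Divide $[0,1]$ into $N=\lfloor1/(2\delta)\rfloor$ equal intervals. Choose one interval $I$ uniformly at random, and let $h=1-1_I$. No set of probability $\delta$ covers $I$. So for $x\in[0,1]$ the infimum in Theorem 5.3 is at most $1/2$, and a successful output must lie in $I$.

For $x\sim R$, the guarantee requires success with probability at least $(1-\delta)/2$. Until a query hits $I$, every answer is $1$. An algorithm making $q$ queries therefore succeeds with probability at most $(q+1)/N$. ∎

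## F Proof of Theorem 5.5: Distributional Counterfactuals

Let $k=\lceil8/\varepsilon\rceil$ and $\tau=k^{-2}$. Rescale the input space so that $U_{\rm in}/2=1/k$.

**Discretizing the output.** Divide $[0,1]$ into $k$ equal bins. For a probability vector $p$, let $\nu_p$ put these masses at the bin centers. Replacing an output by its bin center changes $W_2^2(\cdot,\nu)$ by at most $1/k$. Since the cost is bounded by one,
$$|W_2^2(\nu_p,\nu)-W_2^2(\nu_q,\nu)|\le\mathrm{TV}(p,q).$$
Define the polytope
$$\mathcal Q=\{p:\ W_2^2(\nu_p,\nu)\le U_{\rm out}+1/k\}.$$
It contains the output histogram $q^*$ of any solution of (5). Return $\varnothing$ if it is empty.

**A policy for given prices.** For $\lambda\in[0,1]^k$, let $h_\lambda(y)=1-\lambda_i$ when $b(y)$ lies in bin $i$. Let $\mathcal A_\lambda$ return the best of $\lceil\log_2(3/\tau)\rceil$ runs of Algorithm 1, with $\eta=\tau/3$ and $\delta=\tau/(6M)$. For $X\sim P$, write $c(\lambda)=\frac12\mathbb E|Y-X|^2$, and let $q(\lambda)$ be the output histogram.

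Suppose that $Q$ solves (5). Under an optimal coupling of $P$ and $Q$, the probability that either endpoint lies in $E$ is at most $2M\delta=\tau/3$. The algorithm's objective never exceeds one, and the competitor's is nonnegative. Theorem 5.3 therefore gives, for every $\lambda$,
$$c(\lambda)+\langle\lambda,q^*-q(\lambda)\rangle\le1/k+\tau.\tag{12}$$

**Finding the prices.** Start with $\lambda^1=0$. In each round $s=1,\dots,N=2k/\tau^2$:

1. Choose $p^s\in\arg\min_{p\in\mathcal Q}\langle\lambda^s,p\rangle$ by linear programming.
2. Run $\mathcal A_{\lambda^s}$ on fresh samples to obtain estimates with $|\hat c^s-c(\lambda^s)|+\|\hat q^s-q(\lambda^s)\|_1\le\tau$.
3. Let $\lambda^{s+1}$ be the projection of $\lambda^s+\frac\tau2(p^s-\hat q^s)$ onto $[0,1]^k$.

All sampled quantities lie in $[0,1]$. By Hoeffding's inequality, $\mathrm{poly}(k,\log(1/\delta'))$ samples make every estimate accurate with probability at least $1-\delta'$. Assume this event.

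Let $\bar p$, $\hat q$ and $\hat c$ be the averages over the rounds. The standard regret bound for projected online gradient ascent (Zinkevich, 2003) is $k/\tau+\tau N/2=\tau N$, because the cube has squared diameter $k$ and the gradients have squared norm at most $2$. Hence
$$\hat c+\mathrm{TV}(\bar p,\hat q)\le\frac1N\sum_s\big(\hat c^s+\langle\lambda^s,p^s-\hat q^s\rangle\big)+\tau.$$
If (5) is feasible, then $\langle\lambda^s,p^s\rangle\le\langle\lambda^s,q^*\rangle$, and (12) bounds the right side by $1/k+3\tau$. Return $\varnothing$ if the left side exceeds this number. This proves part 1.

**The final policy.** Otherwise, the uniform mixture of the policies $\mathcal A_{\lambda^s}$ has true cost $\bar c$ and histogram $\bar q$ with
$$\bar c+\mathrm{TV}(\bar p,\bar q)\le\frac1k+4\tau=\frac{1+4/k}k.$$
Apply this mixture with probability $(1+4/k)^{-1}$, and leave the input unchanged otherwise. Then $\frac12\mathbb E|Y-X|^2\le1/k$, which is the input budget.

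The final histogram is within total variation $6/k$ of $\bar p\in\mathcal Q$. Adding the two discretization errors gives
$$W_2^2\big(\mathrm{Law}(b(Y)),\nu\big)\le U_{\rm out}+8/k\le U_{\rm out}+\varepsilon.\qquad∎$$

## G Open Problems

The proof gives exponents that are far too large for use. The true dependence on $1/\delta$ lies between the linear bound of Proposition 5.4 and the polynomial of Theorem 5.3, and determining it is the main quantitative question. The argument also relies on quadratic cost and log-concavity. We do not know whether it extends to categorical features, sparsity costs, or multimodal populations with no good log-concave envelope.
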